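\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\C{\mathcal C}
\def\PP{\mathcal P}
\def\E{\mathcal E}
\def\eps{\varepsilon}
\def\e{{\rm e}}
\def\spt{\operatorname{spt}}
\def\osc{\operatorname{osc}}
\def\step#1#2{\par\smallskip\noindent\underline{\it Step~#1.}\emph{ #2}\par\noindent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}

\begin{document}

\title[Chains and potentials for relativistic cost functions]{On the length of chains and the blow-up of Kantorovich potentials for relativistic cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study how fast the transport problem with a relativistic cost in $\R^d$, $d\geq 2$, can degenerate near the critical time. We work at time $1$, with measures supported in a fixed large ball and critical time at most $1-\eps$. For finitely supported measures, we find the worst-case number of steps needed to enlarge a partial plan: it is comparable to the inverse volume of the smallest $\eps$-cap of the set of velocities. For general measures, the worst-case size of the Kantorovich potentials is of order $\eps^{-d/2}$ for the relativistic heat cost. For a Lipschitz cost on the unit ball it is of order $\eps^{-(d-1)/2}$ if the cost is affine on the unit sphere, and $\eps^{-d/2}$ otherwise. For the heat cost and initial densities bounded by $1$, the order $\eps^{-d/2}$ is also optimal for the slope of the total cost and for the mean Lorentz factor of the optimal plan.
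\end{abstract}

\maketitle

\section{Introduction}

This paper deals with a quantitative question about mass transport under a speed limit. Let $\mu$ and $\nu$ be compactly supported probability measures on $\R^d$, $d\geq 2$, and let $\Pi(\mu,\nu)$ be the set of transport plans between them (see~\cite{vil} for the general theory). Let $K$ be a compact convex set with the origin in its interior. Let $h:\R^d\to[0,+\infty]$ be finite, continuous and strictly convex on $K$, infinite outside $K$, and such that $h(0)=0$. The associated \emph{relativistic cost function}, the cost of a plan and the \emph{total cost} at time $t>0$ are
\[
c_t(x,y)=h\Big(\frac{y-x}t\Big)\,,\qquad \C_t(\gamma)=\iint c_t\,d\gamma\,,\qquad \C(t)=\min_{\gamma\in\Pi(\mu,\nu)}\C_t(\gamma)\,.
\]
These costs were introduced by Bertrand and Puel~\cite{bp}. The model is Brenier's \emph{relativistic heat cost}~\cite{Br,mp}, for which $K$ is the unit ball and $h(z)=1-\sqrt{1-|z|^2}$. Another example is the quadratic cost with a convex constraint~\cite{js}. The \emph{critical time} is $T=\inf\{t:\,\C(t)<\infty\}$. Extending the work of Bertrand, Pratelli and Puel~\cite{bpp}, Louet, Pratelli and Zeisler proved the following.

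\begin{theorem}[\cite{lpz}]\label{old}
If $\mu\neq\nu$ and $\mu$ is absolutely continuous, then $\C$ is continuous on $[T,+\infty)$. Moreover, for $t>T$ the optimal plan gives no mass to the velocities of $\partial K$ at which $h$ has infinite radial slope.
\end{theorem}

Both claims are proved in the same way. One modifies a plan, leaving a small mass untransported, and then one places this mass by means of the Chain Lemma of~\cite{bpp} (see also~\cite[Section~2]{lpz}). The price is proportional to the number of steps of the chain. The Chain Lemma says that this number is finite, but gives no estimate for it.

Chains are also the tool for constructing Kantorovich potentials. These were shown to exist for $t>T$ in~\cite{bp,bpp}, under additional assumptions on the data. Kell and Suhr~\cite{ks} treated Lorentzian costs when $\spt\mu$ is connected. They also gave an example with no potential at the critical time, and a supercritical one in which the optimal plan comes arbitrarily close to the speed limit. To our knowledge, the rate at which these results degenerate as $t\searrow T$ has not been determined for any cost.

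Our aim is to find this rate. A \emph{partial plan} is a positive measure $\gamma$ whose marginals satisfy $\pi_1\gamma\leq\mu$ and $\pi_2\gamma\leq\nu$. For $t>T$, we call \emph{completion cost} the least $L(t)\in[0,+\infty]$ such that
\begin{equation}\label{defL}
\C(t)\leq \C_t(\gamma)+L(t)\big(1-\|\gamma\|\big)\qquad\text{for every partial plan $\gamma$}\,.
\end{equation}
Up to a factor $2$ and to the additive constant $\|h\|_\infty:=\max_K h$, this is also the least oscillation of a pair of Kantorovich potentials (Lemma~\ref{pot}).

By scaling we can take $t=1$. We fix a closed ball $B_R$, with $R$ large enough depending only on $K$. We call $\PP_\eps$ the set of the pairs $(\mu,\nu)$ supported in $B_R$ with $T\leq 1-\eps$, and we set
\[
\Lambda(\eps)=\sup\big\{L(1):\,(\mu,\nu)\in\PP_\eps\big\}\,.
\]
The geometry enters through the gauge $|z|_K=\inf\{r>0:\,z\in rK\}$ and the volume of the smallest cap,
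\[
V(\eps)=\min\Big\{\big|K\cap\{z:\,n\cdot z\geq 1-\eps\}\big|:\ n\in\R^d,\ \max_{z\in K}n\cdot z=1\Big\}\,.
\]
Finally, for finitely supported measures, an \emph{augmenting chain with $N$ steps} for a partial plan $\gamma$ is a sequence $(x_k,y_k)_{k=1}^N$ such that $c_1(x_k,y_k)<\infty$ for all $k$, $(x_{k+1},y_k)\in\spt\gamma$ for $k<N$, $x_1$ is an atom of $\mu-\pi_1\gamma$, and $y_N$ is an atom of $\nu-\pi_2\gamma$.

\begin{maintheorem}\label{A}
There are $c,C>0$, depending only on $K$ and $R$, such that the following holds for every relativistic cost and every $0<\eps\leq 1/6$.
\begin{itemize}
\item[(i)] For a finitely supported pair in $\PP_\eps$, every partial plan with $\C_1(\gamma)<\infty$ and $\|\gamma\|<1$ has an augmenting chain with at most $C/V(\eps)$ steps. For some such pair and partial plan, at least $c/V(\eps)$ steps are needed.
\item[(ii)] One has $\Lambda(\eps)\leq C\|h\|_\infty/V(\eps)$.
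\item[(iii)] If $h(z)=g(|z|_K)$, and $g'$ is the right derivative of $g$, then
\[
c\,\Phi(2\eps)\leq\Lambda(\eps)\leq C\,\Phi(\eps/2)\,,\qquad\text{where}\quad \Phi(\eps)=\frac{\eps\,g'(1-\eps)}{V(\eps)}\,.
\]
\end{itemize}
\end{maintheorem}

Let us comment on this result. By~(ii), bounded potentials exist at every supercritical time, for all compactly supported measures. The two bounds in~(iii) have the same order whenever $g'(1-\eps)/g'(1-2\eps)$ stays bounded. For the ball $V(\eps)\asymp\eps^{(d+1)/2}$, so that
\begin{equation}\label{heat}
\Lambda(\eps)\asymp\eps^{-d/2}\qquad\text{for the relativistic heat cost.}
\end{equation}
For the unit ball of $\ell^p$, $1<p\leq2$, one has $V(\eps)\asymp\eps^{1+(d-1)/p}$: the cap at a coordinate vector has this volume, and no cap is of smaller order because the boundary is $C^{1,p-1}$. With $g(r)=1-(1-r^2)^\alpha$, $0<\alpha\leq1$, we get $\Lambda(\eps)\asymp\eps^{-(1-\alpha+(d-1)/p)}$. Hence every exponent in $[(d-1)/2,d)$ occurs. No exponent larger than $d$ can occur, since $V(\eps)\geq c\eps^d$ for every $K$.

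One might expect the rate to depend only on $K$ and on the slope of $h$ near $\partial K$. This is false, already for smooth costs on the ball.

\begin{maintheorem}\label{B}
Let $K$ be the unit ball, and let $h$ be Lipschitz on $K$. Then, for small $\eps$ and with constants depending on $d$, $R$ and $h$,
\[
\Lambda(\eps)\asymp\begin{cases}\eps^{-(d-1)/2}&\text{if $h$ coincides on $\partial K$ with an affine function,}\\ \eps^{-d/2}&\text{otherwise.}\end{cases}
\]
\end{maintheorem}

For instance, $|z|^2$ and $|z|^2+z_1^2$ have different exponents. The lower bounds for $\Lambda$ in both theorems are achieved by smooth densities which are positive in the interior of $B_R$. We do not claim bounds on these densities which are uniform in $\eps$.

Our last result shows how far the two claims of Theorem~\ref{old} can be made quantitative near the critical time, for the heat cost. The second claim says that the Lorentz factor is finite almost everywhere, so we consider its mean
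\[
\E(\gamma)=\iint\frac{d\gamma(x,y)}{\sqrt{1-|y-x|^2}}\,.
\]

\begin{maintheorem}\label{Cthm}
Consider the relativistic heat cost. There are $c,C>0$, depending only on $d$ and $R$, such that the following holds.
\begin{itemize}
\item[(i)] Let $\eps$ be small. If $(\mu,\nu)\in\PP_\eps$, $\mu$ has density at most $1$, and $\gamma$ is optimal at time $1$, then
\[
\sup_{t>1}\frac{\C(1)-\C(t)}{t-1}\leq C\eps^{-d/2}\,,\qquad \E(\gamma)\leq C\eps^{-d/2}\,.
\]
For some such pair,
\[
\liminf_{t\searrow1}\frac{\C(1)-\C(t)}{t-1}\geq c\eps^{-d/2}\,,\qquad \E(\gamma)\geq c\eps^{-d/2}\,.
\]
\item[(ii)] For every positive function $\kappa$ with $\kappa(r)\to0$ as $r\searrow0$, there is a single pair of smooth, compactly supported densities such that
\[
\limsup_{t\searrow T}\frac{(t-T)^{d/2}L(t)}{\kappa(t-T)}=+\infty\,.
\]
\end{itemize}
\end{maintheorem}

In other words, in the class of~(i), if some plan has all its Lorentz factors below $\Gamma$, then the mean Lorentz factor of the optimal plan can be of order $\Gamma^d$, and not larger.

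The use of chains comes from~\cite{bpp,lpz}. The new point in the upper bounds is that, once the shortcuts are removed, the steps of a chain occupy essentially disjoint regions \emph{halfway} between sources and targets. These are copies of Macbeath regions of $K$, whose relation with caps is classical~\cite{mac,elr,bl}. The lower bounds come from long chains with no shortcuts at all. For the second case of Theorem~\ref{B}, they wind around a slowly deforming hexagon.

The paper is organized as follows. Section~\ref{secprel} contains the preliminaries and reduces the upper bounds to estimates on chains, which are proved in Section~\ref{secup}. The examples are built in Section~\ref{seclow}. Theorems~\ref{A} and~\ref{B} are proved in Section~\ref{secAB}, and Theorem~\ref{Cthm} in Section~\ref{secC}.

\section{Notation and preliminary results}\label{secprel}

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $K$ and $R$, and $0<\eps\leq1/6$. We write $|E|$ for the volume of a set, or for its $(d-1)$-dimensional measure if it lies in a hyperplane.

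We will use three classical facts of convex geometry. If a half-space cuts the least volume from $K$ among those whose boundary contains a given interior point $a$, then $a$ is the centroid of the section (Dupin). If an $n$-dimensional convex body $S$ has centroid $0$, then $-S\subseteq nS$ (Minkowski--Radon). If $S=-S$, there is an ellipsoid $E$ centered at $0$ with $E\subseteq S\subseteq\sqrt n\,E$ (John). The next lemma is essentially contained in~\cite{elr,bl}; we prove the form that we need.

\begin{lemma}\label{caps}
For $0<r\leq\delta\leq1$ one has
\begin{equation}\label{doubling}
2^{-d}\,\frac\delta r\,V(r)\leq V(\delta)\leq\Big(\frac\delta r\Big)^dV(r)\,.
\end{equation}
Moreover, if $|a|_K\leq1-\delta$, then $|K\cap(2a-K)|\geq cV(\delta)$.
\end{lemma}
\begin{proof}
Fix $n$ as in the definition of $V$. The homothety of ratio $r/\delta$ centered at a point of $K\cap\{n\cdot z=1\}$ maps the $\delta$-cap into the $r$-cap. This gives the right inequality. Let $\alpha(l)=|K\cap\{n\cdot z=l\}|$. Since $0\in K$, we have $\alpha(1-l\delta)\geq2^{1-d}\alpha(1-lr)$ for $0\leq l\leq1$ and $\delta\leq1/2$. Integrating in $l$ gives the left inequality for $\delta\leq1/2$, with constant $2^{1-d}$. The case $\delta>1/2$ follows because $V$ is monotone.

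For the last claim, observe that every half-space containing $a$ cuts from $K$ a volume at least $V(\delta)$. Take a minimal one through $a$, and call $a+S$ its section, so that $-S\subseteq(d-1)S$. Let $\beta$ be the smaller of the heights of the two parts of $K$. Choose $p,p'\in K-a$ at distance $\beta$ from the hyperplane of $S$, on opposite sides. Projecting the part of height $\beta$ from the point on the other side, we find $V(\delta)\leq2^{d-1}\beta|S|$. Since $(p+p')/2\in S$, we have $-p\in p'+2(d-1)S$, hence $-p/(2d-1)\in K-a$. Thus $(K-a)\cap(a-K)$ contains $S/(d-1)$ and $\pm p/(2d-1)$, and its volume is at least $c\beta|S|$.
\end{proof}

In particular, $c\eps^d\leq V(\eps)\leq C\eps$. By \emph{Kantorovich potentials} at time $t$ we mean Borel functions $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ such that $\varphi(x)+\psi(y)\leq c_t(x,y)$ everywhere and $\int\varphi\,d\mu+\int\psi\,d\nu=\C(t)$. We obtain them by truncating the cost, a device also used for repulsive costs, see for instance~\cite{gkr}.

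\begin{lemma}\label{pot}
If $L(t)<\infty$, there are Kantorovich potentials whose oscillations on $\R^d$ are both at most $L(t)$. Conversely, all Kantorovich potentials satisfy $\osc\varphi+\osc\psi\geq L(t)-\|h\|_\infty$, even for the essential oscillations with respect to $\mu$ and $\nu$.
\end{lemma}
\begin{proof}
Let $L=L(t)$ and $\tilde c=\min\{c_t,L\}$. Applying~\eqref{defL} to the restriction of any plan to $\{c_t\leq L\}$, we see that the minimal cost for $\tilde c$ is $\C(t)$. Take nonnegative Lipschitz costs $c^n$ increasing to the lower semicontinuous function $\tilde c$; their minimal costs converge to $\C(t)$. A bounded continuous cost has optimal potentials $\varphi_n,\psi_n$ which are $c^n$-transforms of each other~\cite[Theorem~5.10]{vil}. Their oscillations are then at most $L$, and they are uniformly bounded if we set $\varphi_n(0)=0$. By Mazur's lemma, suitable convex combinations of the pairs $(\varphi_j,\psi_j)$, $j\geq n$, converge $\mu$-a.e.\ and $\nu$-a.e. Their pointwise lower limits are the required potentials.

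Conversely, for any potentials and any partial plan,
\[
\C(t)\leq\C_t(\gamma)+\int\varphi\,d(\mu-\pi_1\gamma)+\int\psi\,d(\nu-\pi_2\gamma)\,.
\]
Hence $L(t)\leq\operatorname{ess\,sup}\varphi+\operatorname{ess\,sup}\psi\leq\C(t)+\osc\varphi+\osc\psi$.
\end{proof}

The \emph{cost} of a sequence $(x_k,y_k)_{k=1}^N$ is
\begin{equation}\label{defG}
G=\sum_{k=1}^Nh(y_k-x_k)-\sum_{k=1}^{N-1}h(y_k-x_{k+1})\,.
\end{equation}
After removing the shortcuts from a chain, its steps may be as long as the speed limit allows. We therefore keep track of an auxiliary point $w_k$, which is well within the reach of $x_k$.

\begin{definition}\label{defchain}
Let $1-\eps/2\leq s\leq1$. An \emph{$(\eps,s)$-chain} is a sequence $(x_k,y_k,w_k)_{k=1}^N$ of triples of points of $B_R$ such that, whenever the indices make sense,
\[
|w_k-x_k|_K\leq1-\tfrac34\eps\,,\qquad |y_k-x_k|_K\leq s\,,\qquad |y_{k-1}-x_k|_K\leq1\,,
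\]
and
\begin{equation}\label{noshort}
|y_j-x_k|_K>s\,,\qquad|w_j-x_k|_K>s\qquad\text{for all }j>k\,.
\end{equation}
\end{definition}

\begin{lemma}\label{chain}
Let $(\mu,\nu)\in\PP_{3\eps/4}$ be finitely supported, and let $1-\eps/2\leq s\leq1$. For every partial plan $\gamma$ with $\C_1(\gamma)<\infty$ and $\|\gamma\|<1$, there is an $(\eps,s)$-chain such that $(x_k,y_k)$ is an augmenting chain for $\gamma$.
\end{lemma}
\begin{proof}
Let $\gamma'\in\Pi(\mu,\nu)$ be concentrated on $\{|y-x|_K\leq1-3\eps/4\}$. Let $X$ and $Y$ be the sets of the sources and targets that can be reached from the atoms of $\mu-\pi_1\gamma$ by moving alternately forward along $\spt\gamma'$ and backward along $\spt\gamma$. If $Y$ contained no atom of $\nu-\pi_2\gamma$, we would have
\[
\mu(X)\leq\nu(Y)=\gamma(\R^d\times Y)\leq\gamma(X\times\R^d)<\mu(X)\,.
\]
So there is an augmenting chain $(\bar x_i,\bar y_i)_{i=1}^n$ made of pairs of $\spt\gamma'$.

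Set $i_1=1$. Given $i_k$, let $j_k\geq i_k$ be the largest $j$ with $|\bar y_j-\bar x_{i_k}|_K\leq s$. Stop if $j_k=n$, and otherwise set $i_{k+1}=j_k+1$. The points $x_k=\bar x_{i_k}$, $y_k=\bar y_{j_k}$ and $w_k=\bar y_{i_k}$ are as required. Indeed, \eqref{noshort} holds because $j_l\geq i_l>j_k$ for $l>k$.
\end{proof}

\begin{lemma}\label{reduction}
Fix $s\in[1-\eps/2,1]$ and $G_0\geq0$. If every $(\eps,s)$-chain has cost at most $G_0$, then $\Lambda(\eps)\leq G_0$.
\end{lemma}
\begin{proof}
Fix $L>G_0$. First let $(\mu,\nu)\in\PP_{3\eps/4}$ be finitely supported, and let $\gamma$ minimize $\C_1(\gamma)+L(1-\|\gamma\|)$ among the partial plans. If $\|\gamma\|<1$, take the chain of Lemma~\ref{chain} and add to $\gamma$ the measure
\[
\lambda\Big(\sum_{k\leq N}\delta_{(x_k,y_k)}-\sum_{k<N}\delta_{(x_{k+1},y_k)}\Big)
\]
with $\lambda>0$ small. The result is a partial plan, and the functional changes by $\lambda(G-L)<0$. Hence $\|\gamma\|=1$, which means that $L(1)\leq L$.

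Now let $(\mu,\nu)\in\PP_\eps$ be arbitrary, and let $\gamma$ be a partial plan of finite cost. Divide $\R^d$ into cubes of side $r$. Define $\gamma_r$ by concentrating the mass of $\gamma$ in each product of two cubes at its barycenter. By Jensen's inequality, $\C_1(\gamma_r)\leq\C_1(\gamma)$. Concentrate $\mu-\pi_1\gamma$ and $\nu-\pi_2\gamma$ in the same way, cube by cube, and add them to the marginals of $\gamma_r$. The resulting measures $\mu_r,\nu_r$ are obtained from $\mu,\nu$ by moving mass by at most $r\sqrt d$, so $(\mu_r,\nu_r)\in\PP_{3\eps/4}$ for small $r$. By the first part, some plan in $\Pi(\mu_r,\nu_r)$ has cost at most $\C_1(\gamma)+L(1-\|\gamma\|)$. We conclude by letting $r\to0$, since $c_1$ is lower semicontinuous.
\end{proof}

\section{Upper estimates on the chains}\label{secup}

In this section we estimate the number of steps of a chain, the total amount by which its steps fall short of $s$, and, when $K$ is the ball, its Euclidean length.

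\begin{lemma}\label{count}
Every $(\eps,s)$-chain satisfies $N\leq C/V(\eps)$. Moreover, if $(q_k)$ is any of the three sequences $(w_k)$, $(y_k)$, $(y_{k-1})$, then
\begin{equation}\label{slack}
\sum_k\big(s-|q_k-x_k|_K\big)_+\leq\frac{C\eps}{V(\eps)}\,.
\end{equation}
\end{lemma}
\begin{proof}
Consider the sets
\[
M_k=\Big(x_k+\frac s2K\Big)\cap\Big(q_k-\frac s2K\Big)\,,
\]
which lie in a fixed ball. If $M_k$ meets $M_j$, then $q_j-x_k\in sK$. By~\eqref{noshort} this is impossible for $j\geq k+2$, so every point belongs to at most two of the sets.

Let $\delta_k=(s-|q_k-x_k|_K)_+$. The set $M_k$ is a translate of $\frac s2\big(K\cap(2a-K)\big)$, with $a=(q_k-x_k)/s$. If $\delta_k>0$, then $|a|_K\leq1-\delta_k$, and Lemma~\ref{caps} gives $|M_k|\geq cV(\delta_k)$. Therefore $\sum_{\delta_k>0}V(\delta_k)\leq C$. For $q_k=w_k$ we have $\delta_k\geq\eps/4$, and the bound on $N$ follows from~\eqref{doubling}. For all three sequences, again by~\eqref{doubling},
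\[
\sum_k\delta_k\leq N\eps+\frac{2^d\eps}{V(\eps)}\sum_{\delta_k\geq\eps}V(\delta_k)\leq\frac{C\eps}{V(\eps)}\,.\qedhere
\]
\end{proof}

For the length we need a finer packing argument, which will be used in dimensions $d$ and $d-1$.

\begin{lemma}\label{voronoi}
Let $n\geq1$, $x_1,\dots,x_N\in B_R\subseteq\R^n$, and $u_k,v_k\in\R^n$ with $|u_k|,|v_k|\leq1$. Assume that, for all $i<k$, the vector $z=x_k-x_i$ satisfies
\begin{equation}\label{twoineq}
|z|^2+2z\cdot u_k\geq\eps\,,\qquad|z|^2+2z\cdot v_k\geq0\,.
\end{equation}
Then $N\leq C\eps^{-(n+1)/2}$ and, if $n\geq2$, $\sum_k|u_k\wedge v_k|\leq C\eps^{-n/2}$, where $C=C(n,R)$.
\end{lemma}
\begin{proof}
Let $f_k(p)=\min_{i\leq k}|p-x_i|$. Let $E_k$ be the set of the points $p=x_k+\alpha u_k+\beta v_k+b$ with $1/8\leq\alpha\leq1/4$, $0\leq\beta\leq1/4$ and $|b|\leq\sqrt\eps/8$. For such a point and $i<k$,
\[
|p-x_i|^2-|p-x_k|^2\geq\alpha\eps+\frac{|z|^2}2+2z\cdot b\geq\frac\eps8-2|b|^2\geq\frac\eps{16}\,.
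\]
Hence, for $k\geq2$, we have $f_{k-1}-f_k\geq c\eps/r_k$ on $E_k$, where $r_k=|u_k|+|v_k|+\sqrt\eps$. The functions $f_k$ decrease with $k$ and are bounded on $B_{R+1}$. Integrating on this ball, we get
\[
\sum_{k\geq2}\frac{|E_k|}{r_k}\leq\frac C\eps\,.
\]
The second claim follows, since $r_k\leq3$ and $|E_k|\geq c|u_k\wedge v_k|\,\eps^{(n-2)/2}$. For the first one we may replace every $v_k$ by $0$, and then $|E_k|\geq c\,r_k\,\eps^{(n-1)/2}$.
\end{proof}

\begin{lemma}\label{length}
If $K$ is the unit ball, every $(\eps,1)$-chain satisfies $\sum_{k=2}^N|y_k-y_{k-1}|\leq C\eps^{-d/2}$.
\end{lemma}
\begin{proof}
Let $u_k=w_k-x_k$, and let $(v_k)$ be either $(y_k-x_k)$ or $(y_{k-1}-x_k)$. It is enough to bound $\sum|u_k-v_k|$ over the indices $k\geq2$ of a given parity. For two such indices $i<k$ and $z=x_k-x_i$, \eqref{noshort} gives $|z+u_k|>1$ and $|z+v_k|>1$. Since $|u_k|^2\leq1-\eps$ and $|v_k|\leq1$, the inequalities~\eqref{twoineq} hold. Call an index \emph{obtuse} if $|u_k|,|v_k|\geq1/2$ and $u_k\cdot v_k<0$.

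\step{I}{The indices which are not obtuse.}
For these indices,
\[
|u_k-v_k|\leq C\big(|u_k\wedge v_k|+(1-|u_k|)+(1-|v_k|)\big)\,.
\]
By Lemma~\ref{voronoi} and~\eqref{slack}, their contribution is at most $C\eps^{-d/2}+C\eps^{-(d-1)/2}$.

\step{II}{There are at most $C\eps^{-d/2}$ obtuse indices.}
If $k$ is obtuse, the unit vector in the direction of $u_k/|u_k|-v_k/|v_k|$ has scalar product at least $1/\sqrt8$ with both $u_k$ and $-v_k$. So some $\omega$ in a fixed $1/10$-net of the sphere satisfies $\omega\cdot u_k\geq1/4$ and $\omega\cdot v_k\leq-1/4$. We split the obtuse indices into boundedly many classes, so that within a class $\omega$ is the same and the points $x_k$ have mutual distances at most $1/4$.

Take $i<k$ in one class, and write $z=x_k-x_i=\bar z+l\omega$ with $\bar z\perp\omega$. Use the second inequality in~\eqref{twoineq} if $l\geq0$, and the first one if $l<0$. In both cases
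\[
0\leq\frac{|z|}4+2|\bar z|-\frac{|l|}2\,,
\]
whence $|l|\leq9|\bar z|$ and $|z|\leq10|\bar z|$. Some convex combination $\bar u_k=\alpha_ku_k+(1-\alpha_k)v_k$ is orthogonal to $\omega$, and it has $\alpha_k\geq1/5$. Taking the same combination in~\eqref{twoineq}, we obtain
\[
100|\bar z|^2+2\bar z\cdot\bar u_k\geq\eps/5\,.
\]
So Lemma~\ref{voronoi} applies to the projections of the points $x_k$ on $\omega^\perp$, with $n=d-1$, with the vectors $\bar u_k/100$ and $0$, and with $\eps/500$ in place of $\eps$. The class has therefore at most $C\eps^{-d/2}$ elements. Since $|u_k-v_k|\leq2$, this ends the proof.
\end{proof}

\section{Construction of long chains without shortcuts}\label{seclow}

All our examples are based on the following objects.

\begin{definition}
An \emph{$\eps$-ladder} is a sequence $(x_k,y_k)_{k=1}^N$ such that
\[
|y_k-x_k|_K\leq1-\eps\,,\qquad|y_k-x_{k+1}|_K<1\,,\qquad|y_j-x_k|_K>1\quad\text{for }j>k\,.
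\]
\end{definition}

\begin{lemma}\label{ladder}
Consider an $\eps$-ladder in the interior of $B_R$, with cost $G>0$. Let $\beta$ be a smooth probability density supported in a small enough ball around $0$. Then the measures $\mu$ and $\nu$ with densities $\frac1N\sum_k\beta(\cdot-x_k)$ and $\frac1N\sum_k\beta(\cdot-y_k)$ form a pair in $\PP_\eps$ with $L(1)\geq G$. There is also a pair in $\PP_\eps$ with $L(1)\geq G/2$ whose densities are smooth and positive in the interior of $B_R$.
\end{lemma}
\begin{proof}
Translating the $k$-th bump of $\mu$ onto the $k$-th bump of $\nu$ shows that $T\leq1-\eps$. At time $1$, a plan of finite cost can send the $k$-th bump only to bumps of index $j\leq k$. By induction on $k$, it sends it onto the $k$-th one. Jensen's inequality then gives $N\C(1)\geq\sum_kh(y_k-x_k)$. The partial plan $\gamma$ which translates the bump at $x_{k+1}$ onto the bump at $y_k$, for each $k<N$, has mass $1-1/N$. Inserting it in~\eqref{defL} gives $L(1)\geq G$.

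For the last claim, let $\sigma$ be a probability on $B_R$ with a smooth density, positive in the interior. Replace $\mu$, $\nu$ and $\gamma$ by $(1-\lambda)\mu+\lambda\sigma$, $(1-\lambda)\nu+\lambda\sigma$ and $(1-\lambda)\gamma+\lambda({\rm Id},{\rm Id})_\#\sigma$. The total cost is lower semicontinuous in the marginals, so a small $\lambda>0$ works.
\end{proof}

To build ladders we use a discrete path which fills a box without ever coming close to its past.

\begin{lemma}\label{snake}
Let $n\geq1$, $M\geq1$ and $2/3\leq\theta\leq1$. Let $F:\R^n\to\R$ be convex, with $F(0)=0$, $F\leq1$ on the unit ball, and $F(\zeta)>1$ whenever $\zeta_n\geq0$ and $|\zeta|>M$. Then, for all integers $m_1,\dots,m_n\geq2$, there are $N\geq m_1\cdots m_n$ and points $\zeta^1,\dots,\zeta^{N+1}$ in $\prod_i[0,Dm_i]$, where $D=D(n,M)$, whose last coordinates are nondecreasing and which satisfy
\[
F(\zeta^{k+1}-\zeta^k)=\theta\,,\qquad F(\zeta^j-\zeta^k)>1\quad\text{for }j\geq k+2\,.
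\]
\end{lemma}
\begin{proof}
The grid $\prod_i\{0,\dots,m_i-1\}$ has a path with unit steps which visits each point once and along which the last coordinate does not decrease. It is obtained by induction on $n$, running through the layers alternately forward and backward. Round each corner with a quarter of a circle of radius $1/4$. We get an embedded $C^{1,1}$ curve $\sigma_0$, parametrized by arc length, of length at least $m_1\cdots m_n/4$. Only finitely many local configurations occur, so
\[
|\sigma_0(r)-\sigma_0(r')|\geq c_0\min\{|r-r'|,1\}
\]
for some $c_0=c_0(n)\in(0,1]$. Set $M'=M/c_0$, $D=40M'^2$ and $\sigma(r)=D\sigma_0(r/D)$. Then $|\sigma''|\leq4/D$, and
\begin{equation}\label{far}
F\big(\sigma(r')-\sigma(r)\big)>1\qquad\text{whenever }r'>r+M'\,.
\end{equation}

Let $r_1=0$, let $r_{k+1}$ be the first $r>r_k$ with $F(\sigma(r)-\sigma(r_k))=\theta$, and put $\zeta^k=\sigma(r_k)$. By~\eqref{far}, we can continue as long as the remaining length exceeds $M'$, and $r_{k+1}-r_k\leq M'$. So we make at least $10M'm_1\cdots m_n-1\geq m_1\cdots m_n$ steps.

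Let $q$ be the gauge of $\{F\leq1\}$. It is $1$-Lipschitz, and by convexity $F(\zeta)=\theta$ implies $q(\zeta)\geq\theta$. Suppose that $F(\zeta^j-\zeta^k)\leq1$ for some $j\geq k+2$. Then $r_j\leq r_k+M'$. For $r_k\leq r\leq r'\leq r_j$ we have
\[
\big|\sigma(r')-\sigma(r)-(r'-r)\sigma'(r_k)\big|\leq\frac{4M'^2}D=\frac1{10}\,.
\]
Applying this to $[r_k,r_j]$, $[r_k,r_{k+1}]$ and $[r_{k+1},r_{k+2}]$, we reach the contradiction
\[
1\geq q(\zeta^j-\zeta^k)\geq(r_{k+2}-r_k)\,q\big(\sigma'(r_k)\big)-\frac1{10}\geq2\theta-\frac3{10}>1\,.\qedhere
\]
\end{proof}

In our first ladders all the vectors $y_k-x_{k+1}$ are equal.

\begin{lemma}\label{straight}
Let $3\eps\leq\delta\leq1/2$. There are $e\in\partial K$, $N\geq c/V(\delta)$, and points $z_1,\dots,z_{N+1}$ with $|z_k|\leq C(K)$, such that
\[
x_k=z_k\,,\qquad y_k=z_{k+1}+(1-\delta)e
\]
form an $\eps$-ladder with $|y_k-x_k|_K=1-\eps$ for all $k$. If $K$ is the unit ball, $\rho>0$ is given and $\delta$ is small depending on $\rho$, we can also have $e=\e_1$ and $|z_k|\leq\rho$, with $c$ depending on $\rho$.
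\end{lemma}
\begin{proof}
Let $n$ attain the minimum in $V(\delta)$. Choose $e\in K$ with $n\cdot e=1$, and put $a=(1-\delta)e$. The cap $K\cap\{n\cdot z\geq1-\delta\}$ is minimal among those through $a$, so its base $a+S$ has centroid $a$. Let $u_1,\dots,u_{d-1}$ be orthogonal semi-axes of the John ellipsoid $E$ of $S\cap(-S)$. Then $E\subseteq S\subseteq(d-1)^{3/2}E$. Put $u_d=\delta e$. The cap contains the cone with base $a+E$ and vertex $e$, so
\begin{equation}\label{prod}
|u_1|\cdots|u_d|\leq CV(\delta)\,.
\end{equation}
Define
\[
A\zeta=\frac1{\sqrt d}\sum_{i=1}^d\zeta_iu_i\,,\qquad F(\zeta)=\frac{|a+A\zeta|_K-(1-\delta)}\delta\,.
\]
The function $F$ is convex, $F(0)=0$, and $F(\zeta)\leq1$ if and only if $a+A\zeta\in K$. Since $a\pm u_i\in K$ for every $i$, we have $F\leq1$ on the unit ball.

Suppose that $\zeta=(\zeta',\zeta_d)$ satisfies $\zeta_d\geq0$ and $F(\zeta)\leq1$. Taking the scalar product with $n$ gives $\zeta_d\leq\sqrt d$. Thus $a+A\zeta=\lambda a+A(\zeta',0)$ with $1\leq\lambda\leq2$. Dividing by $\lambda$, we get $A(\zeta',0)\in\lambda S$, so $|\zeta'|\leq2d^2$.

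Hence Lemma~\ref{snake} applies with $M=3d^2$ and $\theta=1-\eps/\delta$. We choose $m_i=1+\lceil r/|u_i|\rceil$, with $0<r\leq1$, and we set $z_k=A\zeta^k$. The conclusions of that lemma say that $|y_k-x_k|_K=1-\eps$ and $|y_j-x_k|_K>1$ for $j>k$. Moreover $N\geq cr^d/V(\delta)$ by~\eqref{prod}, and $|z_k|\leq C(d)(r+\max_i|u_i|)$. The first claim follows with $r=1$. For the ball $|u_i|\leq\sqrt{2\delta}$, so it is enough to take $r$ small and to rotate.
\end{proof}

The second construction collects a fixed positive cost every three steps. It starts from a hexagon.

\begin{lemma}\label{hexagon}
Let $K$ be the unit ball, and assume that $h$ is not affine on $\partial K$. Then some plane through the origin contains a closed hexagon $P_1Q_1P_2Q_2P_3Q_3$ with unit sides, no two consecutive sides parallel, and opposite vertices at distance larger than $3/2$, such that (with indices modulo $3$)
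\[
\Delta:=\sum_{i=1}^3\big(h(Q_i-P_i)-h(Q_i-P_{i+1})\big)>0\,.
\]
\end{lemma}
\begin{proof}
If $h$ were affine on every great circle, its even part would be constant on the sphere. The $1$-homogeneous extension of its odd part would be linear on every plane, hence linear. So we can fix a plane on whose unit circle $h$ is not affine. In this plane write $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $f(\alpha)=h(u(\alpha))$.

A hexagon with unit sides is described by the directions $\alpha_1,\dots,\alpha_6$ of its sides, subject to $\sum_ju(\alpha_j)=0$, and
\[
\Delta=\sum_{j\text{ odd}}f(\alpha_j)-\sum_{j\text{ even}}f(\alpha_j+\pi)\,.
\]
The hexagons with the stated geometric properties form a smooth manifold, which is invariant under rotations and contains the regular hexagons. Running through a hexagon backward from $P_1$ changes the sign of $\Delta$. So we only have to exclude that $\Delta$ vanishes identically.

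If it does, by rotation invariance it also vanishes when $f$ is replaced by any mollification $\tilde f$. By the Lagrange multiplier rule, at each hexagon there is $p\in\R^2$ with $\tilde f'(\alpha_j)=p\cdot u'(\alpha_j)$ for $j=1,3,5$. Near a regular hexagon we can vary $\alpha_5$ and keep $\alpha_1,\alpha_3$ fixed, by adjusting $\alpha_2$ and $\alpha_4$. Since $\alpha_1$ and $\alpha_3$ determine $p$, we get $\tilde f'''+\tilde f'=0$ near any given angle. So every $\tilde f$ is a linear combination of $1$, $\cos$ and $\sin$. The same is then true of $f$, a contradiction.
\end{proof}

\begin{lemma}\label{winding}
Under the assumptions of Lemma~\ref{hexagon}, for every small $\eps$ there is an $\eps$-ladder in $B_5$ with cost $G\geq c\eps^{-d/2}$, where $c>0$ depends on $h$.
\end{lemma}
\begin{proof}
We may assume that the hexagon lies in $\R^2\times\{0\}\subseteq\R^2\times\R^{d-2}$ and that $P_1=0$.

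\step{I}{A deformation of the hexagon.}
We move the vertices by requiring that, for each of the six sides $P_iQ_j$,
\[
\dot P_i\cdot(Q_j-P_i)=\dot Q_j\cdot(Q_j-P_i)=\tfrac12\,.
\]
At each vertex these are two independent linear conditions on the velocity. So they define a smooth ordinary differential equation, which has a solution on some interval $[0,\tau_0]$. The sides keep length $1$. If $\tau_0$ is small, then for each side and for $0\leq\tau\leq\tau'\leq\tau_0$,
\begin{equation}\label{flex}
0.9\,(\tau'-\tau)\leq|Q_j(\tau')-P_i(\tau)|^2-1\leq1.1\,(\tau'-\tau)\,,
\end{equation}
because the derivative of the middle term in $\tau'$ is close to $1$. For opposite vertices, we have instead $|Q_j(\tau')-P_i(\tau)|>3/2$.

\step{II}{Definition of the ladder.}
Let $\eta=10\eps$ and $\lambda=\sqrt{1+1.8\,\eta}$. Apply Lemma~\ref{snake} with $n=d-1$, $M=3$, $\theta=2/3$ and
\[
F(\zeta',\zeta_n)=\frac{|\zeta'|^2+\zeta_n}2\,,\qquad m_1=\dots=m_{n-1}=\lfloor c_1\eta^{-1/2}\rfloor\,,\qquad m_n=\lfloor c_1\eta^{-1}\rfloor\,.
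\]
Then $N\geq c\eps^{-d/2}$. Put $\tau_k=\eta\zeta^k_n$ and $b_k=\sqrt\eta\,(\zeta^k)'\in\R^{d-2}$. We choose $c_1$ so small that $\tau_k\leq\tau_0$ and $|b_k|\leq1$. With the indices of the vertices taken modulo $3$, define
\[
x_k=\frac{\big(P_k(\tau_k),\,b_k\big)}\lambda\,,\qquad y_k=\frac{\big(Q_k(\tau_{k+1}),\,b_{k+1}\big)}\lambda\,.
\]
Clearly $|y_k-x_{k+1}|=1/\lambda<1$. Let $j\geq k$. If $P_k$ and $Q_j$ are opposite, then $|y_j-x_k|>1$ for small $\eps$. Otherwise~\eqref{flex} gives
\[
1.8\,\eta\,F(\zeta^{j+1}-\zeta^k)\leq\lambda^2|y_j-x_k|^2-1\leq2.2\,\eta\,F(\zeta^{j+1}-\zeta^k)\,.
\]
For $j>k$ we deduce $|y_j-x_k|>1$. For $j=k$ and $\eps\leq1/36$, we deduce
\[
|y_k-x_k|^2\leq\frac{1+15\eps}{1+18\eps}\leq(1-\eps)^2\,.
\]
So we have an $\eps$-ladder.

\step{III}{The cost.}
If $\tau_0$ and $\eps$ are small, the vectors $y_k-x_k$ and $y_k-x_{k+1}$ are uniformly close to $Q_k(0)-P_k(0)$ and $Q_k(0)-P_{k+1}(0)$. Since $h$ is continuous on $K$, any three consecutive indices below $N$ contribute at least $\Delta/2$ to~\eqref{defG}. Hence $G\geq\lfloor(N-1)/3\rfloor\Delta/2-2\|h\|_\infty$, and the claim follows.
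\end{proof}

\section{The size of the completion cost}\label{secAB}

We now combine the two preceding sections. Recall that $R$ is large, so that all our ladders lie in the interior of $B_R$.

\begin{proof}[Proof of Theorem~\ref{A}]
The upper bound in~(i) follows from Lemmas~\ref{chain} and~\ref{count}. For the lower bound, take the ladder of Lemma~\ref{straight} with $\delta=3\eps$, so that $N\geq c/V(\eps)$ by~\eqref{doubling}. Let $\mu$ and $\nu$ be uniform on the points $x_k$ and $y_k$, and let $\gamma=\frac1N\sum_{k<N}\delta_{(x_{k+1},y_k)}$. An augmenting chain starts at $x_1$ and ends at $y_N$, which can be reached only from $x_N$. Each step raises the index of the source by at most one, so $N$ steps are needed.

Since $G\leq N\|h\|_\infty$, claim~(ii) follows from Lemmas~\ref{reduction} and~\ref{count}.

Let us prove~(iii). The function $g$ is convex and increasing, with $g(0)=0$. For $s=1-\eps/2$, by~\eqref{slack} every $(\eps,s)$-chain satisfies
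\[
G\leq g(s)+\sum_{k<N}\Big(g(s)-g\big(|y_k-x_{k+1}|_K\big)\Big)\leq g'(s)\Big(1+\frac{C\eps}{V(\eps)}\Big)\leq C\Phi(\eps/2)\,.
\]
Lemma~\ref{reduction} gives the upper bound. The ladder used above has cost
\begin{equation}\label{gain}
G\geq N\big(g(1-\eps)-g(1-3\eps)\big)\geq N\eps\,g'(1-2\eps)\geq c\,\Phi(2\eps)\,,
\end{equation}
and Lemma~\ref{ladder} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
By Lemma~\ref{length}, every $(\eps,1)$-chain satisfies
\[
G=h(y_1-x_1)+\sum_{k=2}^N\big(h(y_k-x_k)-h(y_{k-1}-x_k)\big)\leq\|h\|_\infty+C\operatorname{Lip}(h)\,\eps^{-d/2}\,.
\]
If $h$ is not affine on $\partial K$, we conclude by Lemmas~\ref{reduction}, \ref{ladder} and~\ref{winding}.

Otherwise, write $h(z)=l+p\cdot z+\tilde h(z)$ with $\tilde h=0$ on $\partial K$. By strict convexity $l=-\tilde h(0)>0$. With $M=\operatorname{Lip}(\tilde h)\geq l$, we have
\[
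-M(1-|z|)\leq\tilde h(z)\leq-l(1-|z|)\qquad\text{on }K\,.
\]
The affine part contributes to~\eqref{defG} only the bounded quantity $l+p\cdot(y_N-x_1)$. For an $(\eps,1)$-chain, the contribution of $\tilde h$ is at most $M\sum_k(1-|y_k-x_{k+1}|)$, and this is at most $CM\eps^{-(d-1)/2}$ by~\eqref{slack}. For the ladder of Lemma~\ref{straight} with $\delta=4M\eps/l$, the contribution of $\tilde h$ is at least
\[
(N-1)l\delta-NM\eps\geq NM\eps\geq c(h)\,\eps^{-(d-1)/2}\,.
\]
We conclude by Lemmas~\ref{reduction} and~\ref{ladder}.
\end{proof}

\section{The slope of the total cost and the Lorentz factor}\label{secC}

This last section contains the proof of Theorem~\ref{Cthm}. We start with an estimate valid for every relativistic cost. Its proof is a dual version of the sliding of mass along lines used in~\cite{lpz}.

\begin{lemma}\label{lip}
If $(\mu,\nu)\in\PP_\eps$ and $\mu$ has density at most $1$, then $\C(1)-\C(t)\leq C\big(L(1)+\|h\|_\infty\big)(t-1)$ for every $t>1$.
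\end{lemma}
\begin{proof}
We may assume that $\eta=t-1\leq1/4$. Let $\varphi,\psi$ be the potentials of Lemma~\ref{pot} at time $1$. Choose a finite set $Z\subseteq K$ with $K\subseteq Z+\frac12K$. Suppose that $y-x=tv$ with $v\in K$, and take $e\in Z$ with $v-e\in\frac12K$. For $2\eta\leq\lambda\leq1$, the number $\alpha=t(1-\lambda)$ satisfies $t\lambda/2\leq1-\alpha\leq\lambda$. Hence
\[
y-(x+t\lambda e)=\alpha v+t\lambda(v-e)\in\alpha v+(1-\alpha)K\,,
\]
and by convexity $\varphi(x+t\lambda e)+\psi(y)\leq c_t(x,y)+\lambda\|h\|_\infty$. Set $J=\lfloor1/(2\eta)\rfloor$, $b_e=2t\eta e$, and
\[
D_e(x)=\min_{1\leq j\leq J}\big(\varphi(x)-\varphi(x+jb_e)+2j\eta\|h\|_\infty\big)_+\,.
\]
We have shown that $\varphi(x)+\psi(y)\leq c_t(x,y)+\sum_{e\in Z}D_e(x)$ everywhere. Integrating against an optimal plan at time $t$, we get
\[
\C(1)-\C(t)\leq\sum_{e\in Z}\int_{B_R}D_e(x)\,dx\,.
\]
Fix $x$ and $e$, and let $f_j=\varphi(x+jb_e)-2j\eta\|h\|_\infty$. For $0\leq j<J$,
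\[
D_e(x+jb_e)\leq\max_{j\leq i\leq J}f_i-\max_{j<i\leq J}f_i\,.
\]
These terms telescope, so $\sum_{j<J}D_e(x+jb_e)\leq L(1)+\|h\|_\infty$. Integrating in $x$ over the ball of radius $R+2\operatorname{diam}K$ gives $J\int_{B_R}D_e\leq C(L(1)+\|h\|_\infty)$. Since $J\geq1/(4\eta)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Cthm}, part~(i)]
Write $\ell=\sqrt{1-|y-x|^2}$, so that $c_1=1-\ell$. If $\gamma$ is optimal at time $1$, then $\C(t)\leq\C_t(\gamma)$, and Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{t\searrow1}\frac{\C(1)-\C(t)}{t-1}\geq\iint\Big(\frac1\ell-\ell\Big)d\gamma\geq\E(\gamma)-1\,.
\end{equation}
So both upper bounds follow from Lemma~\ref{lip} and~\eqref{heat}. By~\eqref{fatou}, it only remains to find an example with $\E(\gamma)\geq c\eps^{-d/2}$. We will close a ladder into a loop by a link that can be crossed only at nearly maximal speed.

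\step{I}{Definition of the measures.}
By Lemma~\ref{straight} with $\delta=6\eps$ and the computation~\eqref{gain}, there is a $2\eps$-ladder with $|x_k|\leq1/100$, $|y_k-\e_1|\leq1/100$ and $G\geq c\eps^{-d/2}\geq10$. Add the points $y_0=\e_2/2$ and $x_{N+1}=\e_1+\e_2/2$. Let $D$ be the $(d-1)$-dimensional disc in $\e_1^\perp$ with center $\e_2$ and radius $1/10$. For $\eta>0$, define the slabs
\[
X_0=D+[-\eta,\eta]\,\e_1\,,\qquad Y_{N+1}=D+[1,1+2\eta]\,\e_1\,,
\]
which have volume $m=2\eta|D|$. Let $X_1,\dots,X_{N+1}$ and $Y_0,\dots,Y_N$ be the balls of volume $m$ centered at the points $x_k$ and $y_k$. If $\eta$ is small enough, these sets are disjoint and:
\begin{itemize}
\item $|y-x|\leq1-\eps$ on each $X_k\times Y_k$, and $|y-x|<1$ on each $X_{k+1}\times Y_k$;
\item $c_1$ oscillates by at most $1/N$ on each of these products whose two factors are balls;
\item $c_1=+\infty$ on $X_k\times Y_j$ for $j>k$, except for $X_0\times Y_{N+1}$.
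\end{itemize}
Let $W\subseteq B_R$ have volume $1-(N+2)m$ and distance larger than $1$ from all these sets. Let $\mu$ and $\nu$ be the Lebesgue measures on $W\cup\bigcup_kX_k$ and $W\cup\bigcup_kY_k$. Then $(\mu,\nu)\in\PP_\eps$.

Let $\gamma$ be optimal at time $1$. Call $\xi$ its restriction to $X_0\times Y_{N+1}$, and set $I=\iint\ell\,d\xi$. Since $(y-x)\cdot\e_1\leq1$ on $\spt\gamma$, the measure $\xi$ is concentrated on $X^+\times(X^++\e_1)$, where $X^+=D+[0,\eta]\,\e_1$. Let $\xi^*$ be the plan which translates the Lebesgue measure on $X^+$ by $\e_1$. The marginals $\mu'$ and $\nu'$ of $\xi^*-\xi$ are positive measures of mass $b=m/2-\|\xi\|$. Therefore
\[
\iint\ell^2\,d\xi\leq2\iint\big(1-(y-x)\cdot\e_1\big)\,d\xi=2\int(y\cdot\e_1-1)\,d\nu'-2\int x\cdot\e_1\,d\mu'\leq2\eta b\,,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{I2}
I^2\leq m\eta b\,.
\end{equation}

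\step{II}{A competitor.}
By mass balance, for each $0\leq k\leq N$ the plan $\gamma$ sends exactly the mass $\|\xi\|$ from $\bigcup_{i>k}X_i$ to $\bigcup_{j\leq k}Y_j$. So $\gamma(X_k\times Y_k)\geq m-\|\xi\|\geq b$ for $1\leq k\leq N$.

We modify $\gamma$ as follows. We replace $\xi$ by $\xi^*$, which raises the cost by $b+I$. From $X_0\times Y_0$ we remove a part of $\gamma$ with first marginal $\mu'$, and from $X_{N+1}\times Y_{N+1}$ a part with second marginal $\nu'$. This is possible because, apart from $\xi$, the slabs exchange mass only with $Y_0$ and $X_{N+1}$ respectively. We also remove a part of mass $b$ from each $X_k\times Y_k$, $1\leq k\leq N$. A mass $b$ is now free in each of the balls. For $0\leq k\leq N$, we send the free mass of $X_{k+1}$ onto that of $Y_k$.

The result belongs to $\Pi(\mu,\nu)$. The removals and the new connections change the cost by at most $b(4-G)$: here $2b$ accounts for the oscillations of $c_1$, and $2b$ for the connections with $k=0$ and $k=N$. By optimality, $0\leq I+b(5-G)$, so $b\leq2I/G$.

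\step{III}{Conclusion.}
The last inequality and~\eqref{I2} give $I\leq2m\eta/G$. Hence $b\leq m/4$ and $\|\xi\|\geq m/4$. By the Cauchy--Schwarz inequality,
\[
\E(\gamma)\geq\iint\frac{d\xi}\ell\geq\Big(\frac m4\Big)^2\frac G{2m\eta}=\frac{|D|\,G}{16}\geq c\eps^{-d/2}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Cthm}, part~(ii)]
For $n\geq1$, take the $\eps_n$-ladder of Lemma~\ref{straight} with $\delta=3\eps_n$, $e=\e_1$ and $\rho=2^{-n}/100$. As in~\eqref{gain}, its cost is at least $a_n\eps_n^{-d/2}$, where $a_n>0$ does not depend on $\eps_n$. Take the first pair of Lemma~\ref{ladder}, dilate it by $t_n=1/(1-\eps_n)$, and translate it by $2^{-n}\e_1$. The resulting pair $(\mu_n,\nu_n)$ has critical time $1$, since corresponding bumps must be matched and they differ by translations of length $1$. Its completion cost at time $t_n$ is at least $a_n\eps_n^{-d/2}$.

We choose $\eps_n$ and the bumps so small that $t_n<1+2^{-n}/4$, that $n\kappa(t_n-1)\leq a_n$, and that $\mu_n$ and $\nu_n$ are supported within distance $2^{-n}/16$ from $2^{-n}\e_1$ and $(1+2^{-n})\e_1$ respectively. Let $\mu=\sum_np_n\mu_n$ and $\nu=\sum_np_n\nu_n$, where the weights $p_n>0$ have sum $1$ and decay so fast that both densities are smooth.

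If $i\leq n$ and $j>i$, the distance between $\spt\mu_j$ and $\spt\nu_i$ is at least $1+2^{-i}/4>t_n$. By induction on $i$, every plan of finite cost at a time $t\leq t_n$ sends $p_i\mu_i$ onto $p_i\nu_i$ for all $i\leq n$. Hence $T=1$, and $\C(t_n)$ is the sum of the minimal cost for the $n$-th pair and the minimal cost for the rest. Insert in~\eqref{defL} a partial plan for the $n$-th pair together with an optimal plan for the rest. This gives $L(t_n)\geq a_n\eps_n^{-d/2}$. Since $t_n-1\geq\eps_n$, we conclude that
\[
(t_n-T)^{d/2}L(t_n)\geq a_n\geq n\,\kappa(t_n-T)\,.\qedhere
\]
\end{proof}

\end{document}
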